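# A Short Proof of Diagnostic Consistency for the LASSO-Based EBIC in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

After a multivariate process has changed, one needs to know which of its parameters have moved. Zou, Jiang and Tsung (2011) identify them by a weighted LASSO whose penalties are chosen by an extended Bayesian information criterion (EBIC). Their main theorem says that this diagnosis is consistent when the dimension is fixed, the initial estimators are $\sqrt n$-consistent, the covariance estimators have positive-definite limits, and the smallest shift is of larger order than $(\log n/n)^{1/2}$. We give a short, self-contained proof under the same assumptions. It uses no oracle property or convergence rate of the LASSO, no refitted estimator, and no division into underfitted and overfitted models. A single upper bound on the minimal EBIC limits the size of the selected set and forces that set to contain every shifted parameter. One further inequality extends the proof to the one-parameter adaptive LASSO with any fixed positive exponent.

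**Keywords:** Adaptive LASSO; BIC; Confidence Ellipsoid; Consistency; Fault Isolation; Tuning Parameter Selection

## 1 Introduction

In multivariate statistical process control (MSPC), an alarm shows that a process has changed but leaves open which parameters are responsible. Zou, Jiang and Tsung (2011), hereafter ZJT, treat this question as variable selection with two samples. They combine the least-squares approximation of Wang and Leng (2007), the adaptive LASSO of Zou (2006) and the EBIC of Chen and Chen (2008). Their Theorem 1 states that, in fixed dimension and under three regularity assumptions, the shifted parameters are identified with probability tending to one.

The established route to such results follows Nishii (1984), Wang, Li and Tsai (2007) and Wang and Leng (2007). It has three parts: (1) an oracle-type theorem shows that a reference tuning sequence selects the true model and estimates it at the right rate; (2) penalized fits are compared with unpenalized fits on the same supports; (3) underfitted and overfitted models are excluded by separate estimates. ZJT take this route. They refer to earlier papers for the proof of the first part, their Lemma 1, and use a block-matrix inversion in the third. Fan and Tang (2013) develop the same scheme in high dimensions. The most concise version we know is that of Ghosh, Gupta and Ghosh (2026, Theorem 5.3), written for a logarithmic penalty and noted there to apply to the adaptive LASSO. It also has all three parts.

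We show that the theorem of ZJT needs none of the three. Suppose that $q$ parameters have shifted and that EBIC charges $c$ for each selected parameter. Penalizing the shifted coordinates very lightly and the others very heavily gives an EBIC value below $(q+1)c$. Any fit with so small a value has at most $q$ non-zero components. It is also too close to the true shift to vanish on any of the $q$ shifted coordinates, so its support is the true one. We never have to show that the reference penalties select the true model.

Several ingredients come from earlier work. Comparison with a reference tuning value is the device of Wang, Li and Tsai (2007) and Wang and Leng (2007). Bondell and Reich (2012) select variables by seeking a sparse point in a shrinking ellipsoid, which is the geometry of our last step. Bounding the size of the selected set first, and then showing that it contains the true set, is the order of argument used by Zheng, Fan and Lv (2014) for $L_0$ and hard-thresholding penalties. Our contribution is to join this counting argument to a reference penalty that requires no asymptotic analysis.

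Section 2 describes the diagnosis problem, Section 3 states the results, and Section 4 offers some closing comments. The assumptions and the complete proofs are in the Appendices.

## 2 EBIC for MSPC Fault Diagnosis

Samples of sizes $n_1$ and $n_2$ are observed before and after a change. Their parameter vectors are $\beta_1\in\mathbb R^d$ and $\beta_2=\beta_1+\delta_n$, where $d$ is fixed. The aim is to recover
$$
s_T=\{k:\delta_{nk}\neq0\}.
$$
Write $q=|s_T|$ and $n=n_1n_2/(n_1+n_2)$. Then $n\le\min\{n_1,n_2\}\le 2n$, so $n\to\infty$ exactly when both sample sizes do.

Let $\tilde\beta_i$ estimate $\beta_i$, and let $n_i^{-1}\widehat\Omega_i$ estimate its asymptotic covariance matrix $n_i^{-1}\Omega_i$. With $\tilde\delta=\tilde\beta_2-\tilde\beta_1$, the loss of ZJT is
$$
g(\delta)=(\tilde\delta-\delta)^T\big(n_1^{-1}\widehat\Omega_1+n_2^{-1}\widehat\Omega_2\big)^{-1}(\tilde\delta-\delta).
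$$
For $\theta\in[0,\infty)^d$, let $\widehat\delta_\theta$ be the minimizer of
$$
AL(\delta;\theta)=g(\delta)+\sum_{k=1}^d\theta_k|\delta_k|,
$$
and let $s_\theta$ be its support. The penalty vector is chosen by minimizing
$$
\mathrm{EBIC}_\theta=g(\widehat\delta_\theta)+c\,|s_\theta|,\qquad c=\log n+2\log d. \tag{1}
$$

## 3 Consistency of the LASSO-Based Diagnosis

The following is the main theorem of ZJT.

**Theorem 1** *Let $d$ be fixed and suppose that Assumptions 1–3 of Appendix A hold. If $\widehat\theta_n$ minimizes $\mathrm{EBIC}_\theta$ over $[0,\infty)^d$, then $\Pr(s_{\widehat\theta_n}=s_T)\to1$ as $\min\{n_1,n_2\}\to\infty$.*

The proof is in Appendix B. The shifts may tend to zero, and the ratio $n_1/n_2$ is unrestricted. The proof shows that, with probability tending to one, some strictly positive $\theta$ has $\mathrm{EBIC}_\theta<(q+1)c$, and every $\theta$ satisfying this inequality selects $s_T$. It therefore makes no difference whether zero penalties are allowed or how ties are broken. If the infimum is not attained, every $\theta$ whose EBIC is close enough to it selects $s_T$.

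For computation, ZJT restrict the search to the adaptive LASSO path
$$
\theta_k=t\,|\tilde\delta_k|^{-r},\qquad t\ge0, \tag{2}
$$
where $\delta_k$ is held at zero if $\tilde\delta_k=0$. This restricted search is also consistent.

**Proposition 1** *Let $d$ and $r>0$ be fixed and suppose that Assumptions 1–3 hold. If $\widehat\theta_n$ minimizes $\mathrm{EBIC}_\theta$ over the path (2), then $\Pr(s_{\widehat\theta_n}=s_T)\to1$ as $\min\{n_1,n_2\}\to\infty$.*

Only the reference penalty has to be changed, because it must now lie on the path. Here we do use a convergence rate, which Appendix C derives from one inequality. Theorem 1 does not depend on that appendix.

## 4 Concluding Remarks

Probability enters the proof of Theorem 1 only through the two inequalities (A.2) below. Whenever they hold, the diagnosis with freely chosen penalties is correct, whatever the sample sizes. The deterministic steps do not use the quadratic form of $g$, or even its convexity. They apply to any non-negative, continuously differentiable loss satisfying (A.2), with $\widehat\delta_\theta$ taken to be a global minimizer. Like ZJT, we treat the change point as known and the dimension as fixed.

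## Appendices

Throughout, $\|\cdot\|$ is the Euclidean norm, $\partial_k$ is the partial derivative with respect to $\delta_k$, and a minimum over the empty set is $+\infty$.

### Appendix A: Assumptions

**Assumption 1:** $\sqrt{n_i}\,(\tilde\beta_i-\beta_i)=O_p(1)$ for $i=1,2$.

**Assumption 2:** $\sqrt{n/\log n}\,\min_{k\in s_T}|\delta_{nk}|\to\infty$.

**Assumption 3:** For $i=1,2$, the matrices $\widehat\Omega_i$ and $\Omega_i$ are positive-definite, and $\widehat\Omega_i\to\Omega_i$ in probability.

These are the assumptions of ZJT. They print Assumption 2 with a limit inferior in front of the minimum. That version implies ours, which also admits the vanishing shifts discussed in their text. Positive-definiteness of the limits $\Omega_i$ is used in their proof as well, through their eigenvalue bound (7).

### Appendix B: Proof of Theorem 1

Consider the compact ellipsoid
$$
E=\{\delta\in\mathbb R^d: g(\delta)\le(q+1)c\}.
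$$

*Step 1. The ellipsoid is small and contains $\delta_n$.* We have $g(\delta)=n(\tilde\delta-\delta)^TW^{-1}(\tilde\delta-\delta)$, where $W=(n/n_1)\widehat\Omega_1+(n/n_2)\widehat\Omega_2$ is a convex combination of $\widehat\Omega_1$ and $\widehat\Omega_2$. By Assumption 3 there is a constant $C$ such that, with probability tending to one, the eigenvalues of $W$ lie in $[C^{-1},C]$. In that case
$$
C^{-1}n\|\delta-\tilde\delta\|^2\le g(\delta)\le Cn\|\delta-\tilde\delta\|^2\quad\text{for all }\delta. \tag{A.1}
$$
The upper bound, Assumption 1 and $n\le n_i$ give $g(\delta_n)=O_p(1)$. The lower bound gives $\operatorname{diam}E=O_p(\sqrt{\log n/n})$. By Assumption 2, and because $c\to\infty$, the event
$$
g(\delta_n)<c\qquad\text{and}\qquad\operatorname{diam}E<\min_{k\in s_T}|\delta_{nk}| \tag{A.2}
$$
has probability tending to one. Fix an outcome in this event.

*Step 2. Some penalty has EBIC below $(q+1)c$.* For $k\notin s_T$, take $\theta_k^*>\max_E|\partial_kg|$. These components do not enter $AL(\delta_n;\theta^*)$. For $k\in s_T$, take $\theta_k^*>0$ so small that $AL(\delta_n;\theta^*)<c$, which (A.2) allows. Then $u=\widehat\delta_{\theta^*}$ satisfies
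$$
g(u)\le AL(u;\theta^*)\le AL(\delta_n;\theta^*)<c,
$$
so $u\in E$. If $u_k\ne0$, stationarity in the $k$th coordinate gives $|\partial_kg(u)|=\theta_k^*$, which is impossible for $k\notin s_T$. Hence $|s_{\theta^*}|\le q$, and
$$
\mathrm{EBIC}_{\theta^*}<(q+1)c. \tag{A.3}
$$

*Step 3. Every such penalty selects $s_T$.* Suppose that $\mathrm{EBIC}_\theta<(q+1)c$, as holds for $\theta=\widehat\theta_n$ by (A.3). Both terms of (1) are non-negative, so $|s_\theta|\le q$ and $\widehat\delta_\theta\in E$. Since $\delta_n\in E$ too, (A.2) gives
$$
|\widehat\delta_{\theta k}-\delta_{nk}|\le\operatorname{diam}E<|\delta_{nk}|\qquad\text{for all }k\in s_T.
$$
Thus $s_\theta$ contains all $q$ elements of $s_T$ and has at most $q$ elements, so $s_\theta=s_T$. $\square$

### Appendix C: Proof of Proposition 1

Steps 1 and 3 of Appendix B are unchanged. It remains to find $\theta^*$ on the path (2) for which (A.3) holds with probability tending to one. We use the standard comparison of objective values followed by stationarity, as in Suzuki and Yoshida (2018, proofs of Theorems 1 and 2).

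Put $\tau=\sqrt{\log n/n}$ and take $t=\sqrt n\,\tau^r$, so that $\theta_k^*=\sqrt n\,(\tau/|\tilde\delta_k|)^r$. By Assumptions 1 and 2, the ratio $|\tilde\delta_k|/\tau$ tends in probability to infinity on $s_T$ and to zero off $s_T$. Consequently,
$$
\Pr\big(\theta_k^*\le\sqrt n\text{ for all }k\in s_T\big)\to1,\qquad \min_{k\notin s_T}\theta_k^*/\sqrt n\xrightarrow{p}\infty. \tag{A.4}
$$
Let $u=\widehat\delta_{\theta^*}$, $\rho=\sqrt n\|u-\tilde\delta\|$ and $\eta=\sqrt n\|\tilde\delta-\delta_n\|$. With probability tending to one, (A.1), (A.4) and $AL(u;\theta^*)\le AL(\delta_n;\theta^*)$ give
$$
C^{-1}\rho^2\le g(u)\le g(\delta_n)+\sum_{k\in s_T}\theta_k^*|u_k-\delta_{nk}|\le g(\delta_n)+\sqrt d\,(\rho+\eta).
$$
Since $g(\delta_n)$ and $\eta$ are $O_p(1)$, so are $\rho$ and $g(u)$. It follows that
$$
\|\nabla g(u)\|=2n\|W^{-1}(u-\tilde\delta)\|=O_p(\sqrt n).
$$
Hence, with probability tending to one, $g(u)<c$ and, by (A.4), $|\partial_kg(u)|<\theta_k^*$ for every $k\notin s_T$. Stationarity then forces $u_k=0$ for these $k$, as in Step 2. This gives (A.3). $\square$
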